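# On the Number of Refinements Needed to Compute Anchored Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Audemard, Lagniez, Marquis and Szczepanski use a CEGAR loop to compute abductive explanations that cover $k$ reference instances, and propose to accelerate it through a better choice of candidates. We study how much any such choice can achieve. We consider all algorithms that see the classifier only through verification calls, with no limit on their other computations. We count those calls on inputs with $n$ attributes for which $c$ well-chosen refinements would eliminate every spurious candidate. For every fixed $\varepsilon>0$, the optimal worst-case number of calls is $n^{\Theta(c)}$ when $2\le c\le n^{1/2-\varepsilon}$, and $2^{\Theta(\sqrt{n\log c})}$ when $n^{1/2+\varepsilon}\le c\le 2^{o(n)}$. The lower bounds need no complexity assumption. They hold for random forests, randomized algorithms, and a verifier that returns subset-minimal counterexamples. With $m$ positive reference instances, choosing largest candidates takes at most $2^m$ calls. We show that $2^{(1-\varepsilon)m}$ calls can be necessary, even when $c=m+1$ and $n$ is polynomial in $m$.

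## 1 Introduction

Formal approaches to explainable AI produce explanations whose correctness is guaranteed. An *abductive explanation* for an instance is a set of its characteristics that suffices to force the prediction [Ignatiev *et al.*, 2019]. An instance may have many such explanations, and they are not equally convincing. Audemard *et al.* [2024] therefore ask for explanations that are *$k$-anchored*: they must apply to at least $k$ reference instances of the predicted class, and to none of the other class.

Those authors prove that deciding the existence of such an explanation is $\Sigma_2^p$-complete for random forests. They solve the problem by counterexample-guided abstraction refinement, or CEGAR [Clarke *et al.*, 2003]. A generator proposes a candidate that fits the reference instances, a verifier checks it against the forest, and a rejected candidate is blocked together with its subsets. As a way to improve the algorithm, they suggest generating candidates with as many literals as possible, by local search or MaxSAT.

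Our goal is to find the limit of this line of improvement. Some inputs need many refinements however they are chosen, and no generator can be blamed for those. We therefore ask: *if $c$ refinements would be enough, how many calls does the best algorithm make?* The $\Sigma_2^p$-completeness result does not answer this question.

Our results concern algorithms that access the classifier only through the verifier, and they measure calls rather than time. Let $n$ be the number of attributes and $m$ the number of positive reference instances.

- **Largest candidates.** When no $k$-anchored explanation exists, they are an optimal choice for a loop that verifies and blocks one candidate at a time. Such a loop may nevertheless need $2^{n-o(n)}$ rounds when $c=1$.
- **The optimum in terms of $n$.** It is $n^{\Theta(c)}$ for $2\le c\le n^{1/2-\varepsilon}$ and $2^{\Theta(\sqrt{n\log c})}$ for $n^{1/2+\varepsilon}\le c\le2^{o(n)}$. It is attained by verifying *conjunctions* of candidates. For superpolynomial $c$ in the second range, our upper and lower exponents are asymptotically within a factor $1.21$.
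- **The optimum in terms of $m$.** For polynomial $c$, there is a threshold at $n\approx m^2$. If $n\le m^{2-\varepsilon}$, then $2^{o(m)}$ calls suffice. With $m^{2+\varepsilon}$ attributes, $2^{\Omega(m)}$ calls can be necessary. With a larger polynomial number of attributes, $2^{(1-\varepsilon)m}$ can be necessary, so largest candidates are then nearly optimal in the worst case.

Finally, a verifier that looks for one counterexample to many candidates at once brings the expected number of calls down to $O(cn)$, when $c$ is given. All proofs are in the supplementary material that follows the references.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. A set *meets* another if they intersect, and *misses* it otherwise.

Instances are the vectors of $\{0,1\}^n$ that satisfy a domain theory $\Sigma$. A binary classifier $f$ maps instances to $\{0,1\}$. A random forest is a majority vote of decision trees. We fix an instance $\boldsymbol x$ and assume, by symmetry, that $f(\boldsymbol x)=1$.

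A *term* is a conjunction of literals satisfied by $\boldsymbol x$. We identify it with the set $t\subseteq[n]$ of its attributes, so the conjunction of terms is their union. The term $t$ *covers* the instances that agree with $\boldsymbol x$ on $t$. A *counterexample* is an instance $\boldsymbol z$ with $f(\boldsymbol z)=0$. We identify it with the set $B$ of attributes on which it differs from $\boldsymbol x$. It *refutes* $t$ if $t$ covers it, that is, if $t$ misses $B$.

We are also given a set $R^+$ of $m$ positive reference instances, a set $R^-$ of negative ones, and an integer $k\ge1$.

**Definition 1** ([Audemard *et al.*, 2024])**.** *A term is an* (abductive) explanation *if no counterexample refutes it, and is* spurious *otherwise. It is a* $k$-candidate *if it covers at least $k$ elements of $R^+$ and no element of $R^-$. A* $k$-anchored explanation *is a $k$-candidate that is an explanation. It is* most anchored *if no $(k+1)$-anchored explanation exists.*

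We say "candidate" when $k$ is clear. Supersets of explanations are explanations, and subsets of spurious terms are spurious. After finding a spurious term $t$, the algorithm of Audemard *et al.* adds a clause, numbered (4) in their paper, that excludes all subsets of $t$. We say that these subsets are *blocked*. For a given $k$, their loop verifies unblocked candidates until one is accepted or none is left.

## 3 Refinement Numbers

**What the best choices would achieve.** The following parameter is our benchmark.

**Definition 2.** *The* refinement number *$c_k$ is the least size of a set of counterexamples such that every spurious $k$-candidate is refuted by one of them.*

Equivalently, $c_k$ is the least number of spurious terms whose clauses block all spurious candidates. Indeed, a counterexample $B$ refutes exactly the subsets of the spurious term $[n]\setminus B$. Conversely, a counterexample that refutes a term refutes all its subsets. So, when no $k$-anchored explanation exists, $c_k$ is the length of the shortest proof of this fact by blocking clauses.

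**Definition 3.** *A* verification-based algorithm *receives $\boldsymbol x,\Sigma,R^+,R^-$ and $k$, and accesses $f$ only through* calls *asking whether a term of its choice is an explanation. It must return a $k$-anchored explanation, or "none" if there is no such explanation. Its other computations are unrestricted.*

The algorithm of Audemard *et al.* is of this kind, including its removal of redundant literals. So are the local search and MaxSAT variants that they suggest.

Our upper bounds in Section 4 are deterministic and use only yes/no answers. They hold for every classifier and every domain theory.

For lower bounds we give the algorithm more power. It may be randomized, and each negative answer comes with a subset-minimal counterexample, chosen by the verifier, that refutes the term. The algorithm must be correct with probability at least $2/3$ for every random forest and every such verifier.

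We write $Q(n,c)$ for the best achievable worst-case expected number of calls, in this more generous setting, over inputs with $n$ attributes and $c_k\le c$. Correctness is required on all inputs, whatever their refinement number.

**Largest candidates.** The effect of the suggested improvement is easy to describe. Call a candidate *maximal* if no other candidate contains it.

**Proposition 1.** *A loop that always verifies a subset-maximal unblocked candidate makes at most $\binom mk$ calls. If no $k$-anchored explanation exists, it verifies each maximal candidate exactly once. In that case, any loop that verifies only candidates and blocks only their subsets must also verify every maximal candidate.*

When the answer is "none", maximizing cardinality thus saves no round over maximizing with respect to inclusion. Both can be very far from $c_k$.

**Example 1.** *Let $\Sigma=\top$, $\boldsymbol x=(1,\dots,1)$, $f(\boldsymbol z)=z_n$ and $R^-=\emptyset$. For each $i<n$, let $R^+$ contain the instance that differs from $\boldsymbol x$ on $\{i,n\}$. Take $k=\lceil m/2\rceil$, where $m=n-1$. The candidates are the subsets of $[n-1]$ with at most $m-k$ elements. The counterexample $\{n\}$ refutes all of them, so $c_k=1$. Yet the loops of Proposition 1 need at least $\binom mk=\Omega(2^n/\sqrt n)$ rounds.*

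## 4 Computing Anchored Explanations with Few Calls

A conjunction of candidates usually covers too few reference instances to be a candidate. It is still worth verifying: if it is spurious, one clause blocks all its conjuncts. We give two algorithms based on this observation. Neither needs to know $c_k$. Both return a candidate only after verifying it, and answer "none" only when all candidates are blocked.

**Small refinement numbers.** The first algorithm tries the guesses $\hat c=1,2,3,\dots$ in turn. For each guess, it goes through the sets $F\subseteq[n]$ with $|F|<\hat c$ by decreasing size. Let $\mathcal A_F$ be the family of currently unblocked candidates that contain $F$. If this family is nonempty, the algorithm verifies its union.

- If the union is spurious, its subsets are blocked.
- Otherwise, the algorithm lists at most $n$ members of $\mathcal A_F$ that have the same union, and bisects the list. It keeps the first half if the union of that half is an explanation, and the second half otherwise. When one candidate remains, it is verified, and returned if it is an explanation.

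**Proposition 2.** *If $c\ge\max(c_k,1)$, this algorithm makes at most $c\,(\lceil\log n\rceil+2)\sum_{j<c}\binom nj$ calls.*

**Example 2** (Example 1 cont'd)**.** *For $\hat c=1$ and $F=\emptyset$, the algorithm verifies $[n-1]$. This single call blocks every candidate.*

**Large refinement numbers.** The second algorithm keeps track of both the remaining candidates and the sets that might be useful counterexamples. It chooses calls for which either answer shrinks one of these two families.

Such calls exist by the next lemma. It is a form of a theorem of Hunter *et al.* [2024] on disjoint pairs in set systems. We include a proof, based like theirs on dependent random choice, because we need an explicit constant on each side.

**Lemma 1.** *Let $\mathcal A,\mathcal B$ be nonempty families of subsets of $[n]$ and let $0<\delta\le1/2$. Suppose that every member of $\mathcal B$ misses at least $\delta|\mathcal A|$ members of $\mathcal A$. Put*
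$$\gamma=\frac\delta4\,2^{-\sqrt{n\log(1/\delta)}}.$$
*Then some union $t$ of members of $\mathcal A$ contains at least $\gamma|\mathcal A|$ members of $\mathcal A$ and misses at least $\gamma|\mathcal B|$ members of $\mathcal B$.*

The algorithm tries the guesses $\hat c=1,2,4,\dots$, with $\delta=1/(2\hat c)$. For each guess it starts with a pool $\mathcal A$ of all candidates, and runs the following *epoch* as long as $|\mathcal A|\ge2$.

1. Let $N$ be the size of $\mathcal A$ at the start of the epoch. At any moment, call a set $B\subseteq[n]$ a *suspect* if it meets every term accepted so far and misses at least $\delta N$ members of the current pool.
2. While there is a suspect, apply Lemma 1 to the pool and the suspects, and verify the resulting term. If it is spurious, block its subsets and remove them from the pool.
3. If more than $\lceil N/2\rceil$ candidates remain in the pool, keep only $\lceil N/2\rceil$ of them, chosen arbitrarily.

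If a candidate is left after the last epoch, it is verified, and then returned or blocked. If no explanation has been returned and some candidate is still unblocked, the algorithm moves to the next guess.

**Proposition 3.** *If $c\ge\max(c_k,1)$, this algorithm makes $O\big(n^2c\,2^{\sqrt{n\log(4c)}}\big)$ calls.*

**Most anchored explanations.** Suppose that a most anchored explanation covers $k^*\ge1$ elements of $R^+$. Propositions 2 and 3, applied with $k=k^*+1$, bound the cost of certifying its optimality. To find it, one can try $k=m,m-1,\dots$ in turn. Since $c_k\le c_{k^*}$ for $k\ge k^*$, this costs at most $m$ times the bounds for $k=k^*$.

## 5 Lower Bounds

In all our constructions, $\Sigma=\top$ and $\boldsymbol x=(1,\dots,1)$.

**Hiding the useful counterexamples.** Let $|\boldsymbol z|$ be the number of ones in $\boldsymbol z$. For an integer $0\le h<n$ and a list $\mathcal B$ of $c$ nonempty subsets of $[n]$, define
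$$f_{\mathcal B}(\boldsymbol z)=\big(|\boldsymbol z|>h\big)\ \wedge\ \bigwedge_{B\in\mathcal B}\ \bigvee_{i\in B}z_i .$$
The members of $\mathcal B$ are the useful counterexamples. The threshold supplies many other subset-minimal counterexamples, each of which refutes few candidates. A short term is rejected with one of these, while a long term is almost always accepted. Neither answer says much about $\mathcal B$.

**Lemma 2.** *Fix $R^+,R^-,k$ and $h$. Let $A$ be a random candidate. Let $\mathcal B$ be a random list of $c$ nonempty sets such that, in every outcome, each candidate misses some member of $\mathcal B$. Suppose that every $t\subseteq[n]$ of size $h$ satisfies*
$$\Pr[A\subseteq t]\le p\qquad\text{and}\qquad\Pr[t\text{ misses some }B\in\mathcal B]\le p .$$
*Then each $f_{\mathcal B}$ is a random forest of size polynomial in $n$ and $c$, has no $k$-anchored explanation, and has $c_k\le c$. Every verification-based algorithm makes at least $1/(96p)$ calls in expectation on one of these forests, for some verifier.*

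**In terms of the number of attributes.** Let $R^-=\emptyset$ and let $R^+$ consist of the $n$ instances that differ from $\boldsymbol x$ on one attribute. The candidates are then the sets of size at most $n-k$. Suitable choices of $k$, $h$ and $\mathcal B$ give the following bounds.

**Proposition 4.** *The following hold, already for these reference instances and for forests of the form $f_{\mathcal B}$.*

*(a) If $2\le c\le n$ and $3c^2\ln n<n$, then $Q(n,c)\ge\frac1{96}\left(\frac{n}{3c^2\ln n}\right)^{c-1}$.*

*(b) If $2\le c\le\sqrt n$, then $Q(n,c)\ge 2^c/(300c)$.*

*(c) If $\varepsilon>0$ is fixed and $n^{1/2+\varepsilon}\le c\le2^{o(n)}$, then $\log Q(n,c)\ge(1-o(1))\sqrt{n\ln(c/\sqrt n)}$.*

For instance, $\lfloor\sqrt n\rfloor$ refinements may suffice while $2^{\sqrt n-O(\log n)}$ calls are needed. Combining Propositions 2, 3 and 4 gives our main result.

**Corollary 1.** *Fix $\varepsilon>0$ and let $n\to\infty$.*

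- *For every fixed $c\ge2$, $Q(n,c)$ equals $n^{c-1}$ up to polylogarithmic factors.*
- *For $2\le c\le n^{1/2-\varepsilon}$, $Q(n,c)=n^{\Theta(c)}$.*
- *For $n^{1/2+\varepsilon}\le c\le2^{o(n)}$, $Q(n,c)=2^{\Theta(\sqrt{n\log c})}$. If moreover $c=n^{\omega(1)}$, then*
$$(1-o(1))\sqrt{n\ln c}\ \le\ \log Q(n,c)\ \le\ (1+o(1))\sqrt{n\log c}.$$

The last two bounds differ only in the base of the logarithm.

**In terms of the number of reference instances.** Attributes may greatly outnumber reference instances. In the experiments of Audemard *et al.* on *dexter*, the forests use about 7,900 Boolean conditions, and the smallest reference sets have at most 30 elements. The relevant upper bound is then the bound $2^m$ of Proposition 1. One might hope to improve it to about $2^{\sqrt m}$ when $c_k$ is polynomial. This is impossible. Let $H$ be the binary entropy function.

**Proposition 5.** *Fix $0<\rho<1/2$ and let $\alpha=\log\frac1{1-\rho}$. For every large enough even $m$, every verification-based algorithm makes at least*
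$$\frac{2^{(1-H(\rho))m}}{1536\,m(m+1)}$$
*calls in expectation on some input with $m$ positive reference instances, $R^-=\emptyset$, $k=m/2$, $c_k\le m+1$, and a polynomial-size random forest over $n\le64m(16m)^{1/\alpha}$ attributes.*

Taking $\rho$ small gives $2^{(1-\varepsilon)m}$ calls with polynomially many attributes. Taking $\rho$ close to $1/2$ gives $2^{\Omega(m)}$ calls with $n\le m^{2+\varepsilon}$. The exponent 2 cannot be lowered: by Proposition 3, $2^{o(m)}$ calls suffice when $n\le m^{2-\varepsilon}$ and $c_k$ is polynomial in $m$.

**Two extensions.** Smallest counterexamples do not remove the obstacle, and it also affects the optimization problem.

**Proposition 6.** *The lower bounds of Propositions 4 and 5 remain valid in each of the following settings.*

*(a) The verifier must return a refuting counterexample of minimum size. The hard inputs then have $2n$ attributes instead of $n$.*

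*(b) The task is to compute a most anchored explanation. The hard inputs then have $\lceil\log k\rceil+2$ more attributes and $k$ more reference instances. On each of them, $c+1$ well-chosen calls confirm an explanation and prove it most anchored, where $c$ is the stated bound on $c_k$.*

**A way around the lower bounds.** A *batch call* submits a list of candidates and obtains a counterexample that refutes as many entries as possible. For a random forest this is a MaxSAT problem, with one soft constraint per entry. Such calls fall outside Definition 3, and a standard sampling argument shows how much they change the situation.

**Proposition 7.** *Given $c\ge\max(c_k,1)$, a randomized algorithm that never errs solves the problem with $O(cn)$ ordinary and batch calls in expectation, using lists of length $O(cn)$.*

## 6 Other Related Work

For CEGAR on quantified Boolean formulae, Janota *et al.* [2016] bound the number of iterations by the number of assignments to either quantifier block. Böhm and Beyersdorff [2026] bound the size of proofs for the solver CAQE by counting moves that are optimal with respect to inclusion. Proposition 1 is an observation of the same kind. Our other lower bounds apply to inputs that do have short proofs, and measure the cost of finding one.

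Being an explanation is a monotone property of terms. Gunopulos *et al.* [2003] bound the number of queries needed to identify a monotone property by the size of its whole border. The parameter $c_k$ counts only the counterexamples needed for the given reference instances, and can be exponentially smaller.

Square-root exponents also arise in resolution proof search [Ben-Sasson and Wigderson, 2001], in learning DNF formulae [Hellerstein and Raghavan, 2005], and in the communication complexity of disjointness [Bottesch *et al.*, 2015]. The closest mathematical result is the theorem of Hunter *et al.* [2024] behind Lemma 1. It concerns two known families, whereas the counterexamples are unknown to our algorithms.

Several other ingredients have precedents. The induction for Proposition 2 resembles the rank-bounded search of Ehrenfeucht and Haussler [1989]. Hiding a random set behind a cardinality threshold is a familiar device in oracle lower bounds [Svitkina and Fleischer, 2011]. The random conjunctions used for Proposition 5 are akin to randomized graph products [Berman and Schnitger, 1992]. Proposition 7 combines greedy covering with sampling from the remaining hypotheses, as in [Bshouty *et al.*, 1996].

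## 7 Conclusion and Perspectives

We have bounded what can be gained by choosing better terms to verify when computing anchored explanations. Conjunctions of candidates can save exponentially many calls over largest candidates. No verification-based algorithm, however, makes a number of calls polynomial in the forest size, the number of reference instances and the refinement number. With enough attributes, none improves substantially on $2^m$ in the worst case, even when $m+1$ refinements would do. Batch calls escape these bounds, which suggests working on the verifier as well as the generator.

Two gaps remain. We have not determined the order of $\log Q(n,c)$ throughout the window $c=n^{1/2\pm o(1)}$, nor its exact leading constant for larger $c$. Our results also concern worst-case call counts. Whether conjunctions of candidates or batch calls save time on learned forests is a question for experiments.

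## References

[Audemard *et al.*, 2024] G. Audemard, J.-M. Lagniez, P. Marquis, and N. Szczepanski. On the computation of example-based abductive explanations for random forests. In *Proc. of IJCAI'24*, 2024.

[Ben-Sasson and Wigderson, 2001] E. Ben-Sasson and A. Wigderson. Short proofs are narrow – resolution made simple. *J. ACM*, 48(2), 2001.

[Berman and Schnitger, 1992] P. Berman and G. Schnitger. On the complexity of approximating the independent set problem. *Inf. Comput.*, 96(1), 1992.

[Böhm and Beyersdorff, 2026] B. Böhm and O. Beyersdorff. Towards understanding the complexity of CAQE: A proof-theoretic analysis of its core procedure. arXiv:2611.19613, 2026.

[Bottesch *et al.*, 2015] R. Bottesch, D. Gavinsky, and H. Klauck. Correlation in hard distributions in communication complexity. In *Proc. of APPROX/RANDOM'15*, 2015.

[Bshouty *et al.*, 1996] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52(3), 1996.

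[Clarke *et al.*, 2003] E. Clarke, O. Grumberg, S. Jha, Y. Lu, and H. Veith. Counterexample-guided abstraction refinement for symbolic model checking. *J. ACM*, 50(5), 2003.

[Ehrenfeucht and Haussler, 1989] A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Inf. Comput.*, 82(3), 1989.

[Gunopulos *et al.*, 2003] D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, and R. S. Sharma. Discovering all most specific sentences. *ACM Trans. Database Syst.*, 28(2), 2003.

[Hellerstein and Raghavan, 2005] L. Hellerstein and V. Raghavan. Exact learning of DNF formulas using DNF hypotheses. *J. Comput. Syst. Sci.*, 70(4), 2005.

[Hunter *et al.*, 2024] Z. Hunter, A. Milojević, B. Sudakov, and I. Tomon. Disjoint pairs in set systems and combinatorics of low rank matrices. arXiv preprint, 2024.

[Ignatiev *et al.*, 2019] A. Ignatiev, N. Narodytska, and J. Marques-Silva. Abduction-based explanations for machine learning models. In *Proc. of AAAI'19*, 2019.

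[Janota *et al.*, 2016] M. Janota, W. Klieber, J. Marques-Silva, and E. Clarke. Solving QBF with counterexample guided refinement. *Artif. Intell.*, 234, 2016.

[Svitkina and Fleischer, 2011] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.*, 40(6), 2011.

## Supplementary Material: Proofs

We use two Chernoff bounds for a binomial variable $Y$. If $\mathbb E Y\le\mu$, then $\Pr[Y\ge2\mu]\le e^{-\mu/3}$. If $\mathbb E Y\ge\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$.

### Proof of Proposition 1

Let $t$ be a maximal candidate, and choose $k$ elements of $R^+$ that it covers. The attributes on which all of them agree with $\boldsymbol x$ form a superset of $t$. This superset covers the $k$ chosen instances and no element of $R^-$, so it equals $t$. Hence there are at most $\binom mk$ maximal candidates.

Supersets of unblocked terms are unblocked, so a subset-maximal unblocked candidate is a maximal candidate. No candidate is verified twice. Finally, a maximal candidate is contained in no other candidate, so a loop that blocks only subsets of verified candidates must verify it in order to block it. ∎

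### Proof of Proposition 2

Fix $c_k$ counterexamples as in Definition 2, and consider the guess $\hat c=\max(c_k,1)$. We prove the following claim by induction along the processing order.

> If $F$ meets at least $|F|$ of the fixed counterexamples, then after $F$ is processed, either the algorithm has stopped or no unblocked candidate contains $F$.

We may assume that $\mathcal A_F\neq\emptyset$. If $F$ meets all the fixed counterexamples, every member of $\mathcal A_F$ is an explanation, and the bisection returns one. Otherwise, let $B$ be a fixed counterexample that $F$ misses. There are two cases.

*Case $|F|=\hat c-1$.* Here $B$ is the only fixed counterexample that $F$ misses. So a member of $\mathcal A_F$ is spurious exactly when it misses $B$. It follows that a union of members of $\mathcal A_F$ is an explanation exactly when one of them is. Thus either all of $\mathcal A_F$ is blocked, or the bisection keeps an explanation in its list and returns one.

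*Case $|F|<\hat c-1$.* For each $i\in B$, the set $F\cup\{i\}$ has already been processed and meets at least $|F|+1$ fixed counterexamples. By induction, no member of $\mathcal A_F$ contains $i$. Hence $B$ refutes the union of $\mathcal A_F$, and all of $\mathcal A_F$ is blocked.

The claim for $F=\emptyset$ shows that the algorithm stops by the end of this guess. There are at most $c$ guesses. Each processes at most $\sum_{j<c}\binom nj$ sets, with at most $\lceil\log n\rceil+2$ calls per set. ∎

### Proof of Lemma 1

Let $\lambda=\log(1/\delta)$ and $j=\lceil\sqrt{n/\lambda}\,\rceil$. For $t\subseteq[n]$, let $a(t)$ be the fraction of members of $\mathcal A$ contained in $t$, and $b(t)$ the fraction of members of $\mathcal B$ that miss $t$.

Draw $B$ uniformly from $\mathcal B$. Then draw $A_1,\dots,A_j$ independently and uniformly among the members of $\mathcal A$ that miss $B$, and let $U$ be their union. A given tuple with union $t$ is drawn with probability at most $b(t)(\delta|\mathcal A|)^{-j}$.

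There are $|\mathcal A|^j$ tuples in all, and $j\lambda\le\sqrt{n\lambda}+\lambda$. Therefore
$$\Pr[b(U)<\gamma]\le\gamma\,\delta^{-j}\le\tfrac14 .$$
At most $(a(t)|\mathcal A|)^j$ tuples have union $t$. Summing over the at most $2^n$ sets $t$ with $a(t)<\gamma$, and using $j\sqrt{n\lambda}\ge n$, we get
$$\Pr[a(U)<\gamma]\le2^n(\gamma/\delta)^j=2^n\,4^{-j}\,2^{-j\sqrt{n\lambda}}\le\tfrac14 .$$
So some outcome satisfies both $a(U)\ge\gamma$ and $b(U)\ge\gamma$. ∎

### Proof of Proposition 3

*Cost of a guess.* During an epoch we have $|\mathcal A|\le N$, so Lemma 1 applies whenever there is a suspect. Neither the pool nor the family of suspects grows during the epoch. A negative answer removes at least a fraction $\gamma$ of the pool. A positive answer removes at least a fraction $\gamma$ of the suspects, namely those that miss the accepted term.

Both families have at most $2^n$ members and are nonempty at each call. An epoch therefore makes at most $2(1+n/\gamma)$ calls. It reduces the pool from $N$ to at most $\lceil N/2\rceil$ members, so there are at most $n$ epochs. Since $1/\gamma=8\hat c\,2^{\sqrt{n\log(2\hat c)}}$, the guess costs $O\big(n^2\hat c\,2^{\sqrt{n\log(2\hat c)}}\big)$ calls.

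*Success when $\hat c\ge c_k$.* Fix $c_k$ counterexamples as in Definition 2. They meet every explanation, yet none is a suspect at the end of Step 2. Each of them then refutes fewer than $\delta N$ members of the pool. So fewer than $N/2$ members of the pool are spurious.

If no $k$-anchored explanation exists, Step 3 consequently never discards anything, and every candidate ends up blocked.

If one exists, the pool always contains one. Indeed, Step 2 removes only spurious terms, and any $\lceil N/2\rceil$ members kept in Step 3 include an explanation. The last remaining candidate is thus an explanation.

The algorithm therefore stops at the latest with the first power of two that is at least $c$. This guess is less than $2c$, and the guesses up to it sum to less than $4c$. The bound follows. ∎

### Proof of Lemma 2

*The forests.* Define also
$$f^A(\boldsymbol z)=\big(|\boldsymbol z|>h\big)\ \vee\ \bigwedge_{i\in A}z_i .$$
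The condition "at least $\theta$ of $T$ trees vote 1", with $1\le\theta\le T$, becomes a majority vote after adding $T-\theta+1$ trees constantly equal to 1 and $\theta$ trees constantly equal to 0.

For $f_{\mathcal B}$, take the $n$ stumps $z_i$ and $n$ copies of a tree for each of the $c$ clauses, with $\theta=cn+h+1$. If a clause is false, at most $cn$ trees vote 1. Otherwise exactly $cn+|\boldsymbol z|$ do. For $f^A$, take the $n$ stumps and $n$ copies of a tree for the conjunction, with $\theta=h+1$.

Both forests classify $\boldsymbol x$ as positive. For $f_{\mathcal B}$, the members of $\mathcal B$ are counterexamples that together refute every candidate. So the correct answer is "none" and $c_k\le c$. For $f^A$, the candidate $A$ is an explanation, so "none" is incorrect.

*The verifier.* Associate with each term $t$ a set $t^\circ$ of size $h$. If $|t|\le h$, obtain $t^\circ$ by adding the smallest missing attributes to $t$. Otherwise, keep the $h$ smallest elements of $t$. The *default answer* to $t$ is "yes" if $|t|>h$, and otherwise "no" with the counterexample $[n]\setminus t^\circ$.

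The default answer is correct for $f_{\mathcal B}$ whenever $t^\circ$ meets every member of $\mathcal B$. It is correct for $f^A$ whenever $A\not\subseteq t^\circ$. In both cases the counterexample is subset-minimal, since every instance whose set of ones strictly contains $t^\circ$ is positive. Our verifier gives the default answer whenever the relevant condition holds, and any permitted answer otherwise.

*The bound.* Suppose that the algorithm makes at most $q$ calls in expectation on every $f_{\mathcal B}$. Let $E$ be the event that it answers "none" after at most $12q$ calls. By Markov's inequality, $E$ has probability at least $\frac23-\frac1{12}=\frac7{12}$ on the random forest $f_{\mathcal B}$. On the random forest $f^A$, it has probability at most $\frac13$.

Fix the algorithm's random choices, and consider the first $\lfloor12q\rfloor$ calls that it makes when it receives only default answers. These calls depend on neither $\mathcal B$ nor $A$. By a union bound, the verifier for $f_{\mathcal B}$ gives the default answer to all of them, except with probability at most $12qp$. The same holds for $f^A$.

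The two probabilities of $E$ therefore differ by at most $24qp$. Hence $24qp\ge\frac14$, that is, $q\ge1/(96p)$. ∎

### Proof of Proposition 4

Let $k=n-w$, so that the candidates are the sets of size at most $w$. Suppose that we have $c$ sets of size $s\ge1$ such that every set of size $w$ misses one of them. Let $\mathcal B$ be their images under a uniformly random permutation of $[n]$, and let $A$ be a uniformly random set of size $w$. Then Lemma 2 applies with
$$p=\max\big\{(h/n)^w,\ c\,(1-h/n)^s\big\}.\tag{1}$$
For $h=\lfloor n/2\rfloor$ we have $1-h/n\le\frac12(1+\frac1n)$, and so
$$p\le e\,c\,2^{-\min(w+1,\,s)}.\tag{2}$$

**(a)** Take $c$ disjoint sets of size $s=\lfloor n/c\rfloor\ge n/(2c)$, and $w=c-1$. Let $h=\lceil2c^2\ln n\rceil\le3c^2\ln n<n$. Then
$$c\,(1-h/n)^s\le c\,e^{-h/(2c)}\le c\,n^{-c}\le(h/n)^{c-1}.$$
Thus (1) gives $p=(h/n)^{c-1}$, and the bound follows.

**(b)** Take the same sets and the same $w$, with $h=\lfloor n/2\rfloor$. Now $s\ge c$, so (2) gives $p\le ec2^{-c}$. Finally, $96e<300$.

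**(c)** Put $L=\ln(c/\sqrt n)$, so that $\varepsilon\ln n\le L=o(n)$. Fix $0<\eta<1$ and let $s=w=\lfloor(1-\eta)\sqrt{nL}\rfloor$, which is $o(n)$. For large $n$, a uniformly random set of size $w$ misses a given set of size $w$ with probability
$$\prod_{i=0}^{w-1}\frac{n-w-i}{n-i}\ \ge\ \Big(1+\frac w{n-2w}\Big)^{-w}\ \ge\ e^{-w^2/(n-2w)}\ \ge\ e^{-(1-\eta)L}.$$
Draw $c=\sqrt n\,e^L$ such sets independently. The probability that some set of size $w$ meets all of them is at most
$$n^w\exp\big(-\sqrt n\,e^{\eta L}\big)\le\exp\big(\sqrt n\,(\sqrt L\ln n-e^{\eta L})\big).$$
This is less than 1 for large $n$, because $\ln n\le L/\varepsilon$ and $L\to\infty$. So suitable sets exist.

By (2), $Q(n,c)\ge2^w/(300c)$. Since $\log c=O(L)=o(w)$ and $\eta$ is arbitrary, the bound follows. ∎

### Proof of Proposition 5

Let $j=16m$, and let $d$ be the least integer with $(1-\rho)^d\le1/j$. Then $j\le2^d\le2j^{1/\alpha}$. Put
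$$n=32m\,2^d,\qquad h=8mj,\qquad s=2^{d-2}.$$
Thus $h<n\le64m(16m)^{1/\alpha}$ and $sh/n=m$.

*The reference instances.* For each attribute $v\in[n]$, let $D_v$ be the set of values of $d$ uniform draws from $[m]$, all draws being independent. The $i$-th reference instance differs from $\boldsymbol x$ on the attributes $v$ with $i\in D_v$.

Below, $W$ always denotes a subset of $[m]$ of size $m/2$. Let $A_W=\{v:D_v\subseteq W\}$. A term covers all the reference instances indexed outside $W$ exactly when it is contained in $A_W$. Call $W$ and $W'$ *far* if $|W\cap W'|\le(1-\rho)m/2$. With probability tending to 1, the following three properties hold.

1. *The reference instances are distinct.* For $i\ne i'$ and large $m$, the set $D_v$ contains $i$ but not $i'$ with probability at least $\frac1m(1-\frac1m)^{d-1}\ge\frac1{2m}$. So the property fails with probability at most $m^2e^{-n/(2m)}$.

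2. *Every $A_W$ has at most $64m$ elements.* Its size is binomial with mean $32m$. So the property fails with probability at most $2^me^{-32m/3}$.

3. *If $W_1,\dots,W_j$ are pairwise far, then $|A_{W_1}\cup\dots\cup A_{W_j}|>h$.* By inclusion–exclusion, an attribute lies in this union with probability at least
$$j2^{-d}-\binom j2\,2^{-d}(1-\rho)^d\ \ge\ j\,2^{-d-1}.$$
The size of the union is thus binomial with mean at least $16mj=2h$. So the property fails with probability at most $2^{mj}e^{-2mj}$.

Fix sets $D_v$ with these properties. By Property 1, the candidates for $k=m/2$ are exactly the subsets of the sets $A_W$.

*The random candidate.* Let $A=A_W$ for a uniformly random $W$, and let $|t|=h$. Among the sets $W$ with $A_W\subseteq t$, choose a maximal pairwise far family. By Property 3, it has fewer than $j$ members. Every $W$ with $A_W\subseteq t$ fails to be far from some member, and is then within Hamming distance $\rho m$ of it.

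A Hamming ball of radius $\rho m$ has at most $2^{H(\rho)m}$ elements, and $\binom m{m/2}\ge2^m/(m+1)$. Therefore
$$\Pr[A\subseteq t]\le p,\qquad\text{where } p=16m(m+1)\,2^{-(1-H(\rho))m}.$$

*The useful counterexamples.* Draw $m+1$ sets independently, each formed by $s$ independent uniform draws from $[n]$. By Property 2, each of them meets a given $A_W$ with probability at most $64ms/n=1/2$. Hence, with probability at least $1-2^m2^{-(m+1)}=1/2$, every $A_W$ misses one of them. Let $\mathcal B$ be the list conditioned on this event. For $|t|=h$,
$$\Pr[t\text{ misses some }B\in\mathcal B]\le2(m+1)(1-h/n)^s\le2(m+1)e^{-m}\le p .$$
Lemma 2, with $c=m+1$, gives the result. ∎

### Proof of Proposition 6

**(a)** Add a set $O$ of $n$ attributes, equal to 1 in $\boldsymbol x$ and to 0 in every reference instance. Since $k\ge1$, the candidates are unchanged. Replace each $B\in\mathcal B$ by $B\cup O$. Define the threshold, the set $t^\circ$ and the default answers from the original attributes only.

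In both $f_{\mathcal B}$ and $f^A$, every counterexample now has at least $n-h$ elements. The default counterexamples have exactly $n-h$ elements, so they have minimum size. The proof of Lemma 2 applies without further change.

**(b)** Let $f$ be any of the forests $f_{\mathcal B}$ or $f^A$ used above, and recall that $R^-=\emptyset$. Add two attributes $g,g'$ and $\lceil\log k\rceil$ counter attributes, all equal to 1 in $\boldsymbol x$. Let $f'=z_g\vee f$. A forest for $f'$ is obtained by testing $g$ at the root of every tree. The reference instances are as follows.

- The old positive instances get $z_g=0$, and 1 on the other new attributes.
- There are $k-1$ new positive instances. They have $z_{g'}=0$, pairwise distinct counter values, and 1 elsewhere.
- There is one negative instance, with $z_g=z_{g'}=0$ and 1 elsewhere. As Audemard *et al.* allow, its label differs from the prediction of $f'$.

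A term that does not cover the negative instance contains $g$ or $g'$. If it contains $g$, it covers at most $k-1$ positive instances, and the explanation $\{g\}$ attains this number. If it contains $g'$ but not $g$, it covers exactly the old instances covered by its part on the original attributes. It is then an explanation for $f'$ exactly when that part is an explanation for $f$.

So a most anchored explanation for $f'$ either yields a $k$-anchored explanation for $f$ or shows that none exists. A call for $f'$ is simulated by at most one call for $f$, adding $g$ to any returned counterexample. The proof of Lemma 2 therefore gives the same lower bound on the forests $f'$ built from $f_{\mathcal B}$.

On those forests, one call confirms $\{g\}$. The $c$ calls on the complements of the sets $B\cup\{g\}$, for $B\in\mathcal B$, block all $k$-candidates. ∎

### Proof of Proposition 7

Repeat the following round. If all candidates are blocked, answer "none". Otherwise, draw $24c(n+2)$ unblocked candidates independently and uniformly. Verify the first one, and return it if it is an explanation. If it is not, submit the list in a batch call and block every term refuted by the resulting counterexample.

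If at least half of the unblocked candidates are explanations, the round stops the algorithm with probability at least $1/2$.

Otherwise, some counterexample refutes at least a fraction $1/(2c)$ of the unblocked candidates. It refutes at least $6(n+2)$ entries of the list, except with probability at most $e^{-3(n+2)/2}$. On the other hand, a counterexample that refutes less than a fraction $1/(8c)$ of the unblocked candidates refutes that many entries with probability at most $e^{-(n+2)}$. There are at most $2^n$ counterexamples, and $e^{-3(n+2)/2}+2^ne^{-(n+2)}<1/2$.

In both cases, with probability at least $1/2$, the round either stops the algorithm or blocks at least a fraction $1/(8c)$ of the unblocked candidates. There are at most $2^n$ candidates, so this can happen only $O(cn)$ times. The expected number of rounds is therefore $O(cn)$. ∎
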